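# Approximating the Least Core of Supermodular Cost Games under Size-, Type- and Weight-Dependent Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schulz and Uhan gave a $(3+\epsilon)$-approximation algorithm for the least core of supermodular cost cooperative games, where every defecting coalition pays the same penalty. They asked about the $f$-least core, where the penalty of a coalition $S$ is proportional to $f(S)$. We give a randomized polynomial-time $(2+\epsilon)$-approximation algorithm for the $f$-least core value, with an accompanying cost allocation, for broad classes of positive penalties. The penalty may be an arbitrary function of the coalition's size, or of how many members it has from each of a fixed number of types. It may also be a minimum of affine functions on the bases of given matroids or, for fixed $\epsilon$, a nondecreasing function of the coalition's weight. Some coalitions may be barred from defecting, provided that the value remains finite. The factor 2 is optimal in the value oracle model. This holds for the value with a constant penalty, and for the allocation alone with sufficiently many types. The guarantee holds even though the maximum dissatisfaction problem, on which the earlier framework rests, admits no constant-factor approximation for some of these penalties.

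## 1 Introduction

Suppose that an authority wants several firms to share a congested facility, and is prepared to fine any group that leaves. It may well want the fine to depend on how large the group is, who belongs to it, or how much business it represents. Once such a schedule of relative fines is fixed, how high must the fines be, and how should the cost of the facility be divided?

We model this as a cooperative game $(N,v)$ with agents $N=\{1,\dots,n\}$, $n\ge2$, in which coalition $S$ has cost $v(S)$. In a *supermodular cost cooperative game*, $v$ is nonnegative, $v(\emptyset)=0$, and the marginal cost $v(S\cup\{i\})-v(S)$ is nondecreasing in $S\subseteq N\setminus\{i\}$. We write $x(S)=\sum_{i\in S}x_i$, and call $e(x,S)=x(S)-v(S)$ the *dissatisfaction* of $S$ under the cost allocation $x$.

A *penalty* assigns a value $f(S)\in\mathbb Q_{>0}\cup\{\infty\}$ to each $S\neq\emptyset,N$. Such a coalition is *admissible* if $f(S)<\infty$; the others cannot defect. For convenience, $f(\emptyset)=f(N)=0$. The *$f$-least core* (Faigle et al. 2000) consists of the optimal allocations in

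$$
[f\text{-LC}]\qquad z_f^*=\min\{z:\ x(N)=v(N),\ \ e(x,S)\le z f(S)\text{ for all admissible }S\}.
$$

We assume throughout that the *$f$-least core value* $z_f^*$ is finite, as it is whenever all singletons are admissible. An allocation $x$ is in the *$\rho$-approximate $f$-least core* if $(x,\rho z_f^*)$ is feasible. The choice $f\equiv1$ gives the ordinary least core.

For $f\equiv1$, Schulz and Uhan (2009, Theorem 3.6) reduced approximating the least core to approximating the *maximum dissatisfaction problem* $\max_S e(x,S)$ for every $x$ with $x(N)=v(N)$. This gave the factor $3+\epsilon$, later 3 (Schulz and Uhan 2013). They also proved that every such $x$ with $x(S)\ge v(S)$ for all $S$ is in the 2-approximate least core.

For $f\equiv1$, the best factor for the value now follows from known results. The analysis of the double greedy algorithm (Buchbinder et al. 2015), derandomized by Buchbinder and Feldman (2018), needs nonnegativity only at $\emptyset$ and $N$. Inserted into the reduction, it gives the factor 2. The instances of Feige et al. (2011) show that no smaller constant is possible.

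Schulz and Uhan (2009, Section 6) proposed other penalties as a direction for research. Some are easy. For $f(S)=|S|$, the singleton constraints imply the rest. If $f(S)=f(N\setminus S)$, their argument for allocations carries over. In general, however, both of their methods fail, even when $f$ depends only on $|S|$ (Section 3.2). Algorithms for constrained submodular maximization, such as those of Feldman (2017) and Aggarwal and Du (2026), do not repair this: they need a nonnegative objective, and dissatisfaction can be negative. We know of no earlier constant-factor guarantee for arbitrary size-dependent penalties.

In this paper, we obtain the factor $2+\epsilon$, for the value and the allocation together, for each of the following classes.

1. *Type-dependent penalties.* The agents are divided into a fixed number of types $N_1,\dots,N_r$, and $f(S)$ is any function of $(|S\cap N_1|,\dots,|S\cap N_r|)$. The case $r=1$ covers all functions of $|S|$.
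2. *Matroidal penalties.* Given a list of matroids, each with a positive affine charge on its bases, $f(S)$ is the smallest charge that applies to $S$.
3. *Weight-dependent penalties.* The agents have positive weights $w_i$, and $f(S)$ is a nondecreasing function of $w(S)$.

The algorithm is randomized. Its output $(x,z)$ is always feasible, and satisfies $z\le(2+\epsilon)z_f^*$ with high probability. Its running time is polynomial in the input size and $1/\epsilon$ for the first two classes, and polynomial for fixed $\epsilon$ for the third. For the first class, no constant below 2 works for all $r$, for either the value or the allocation. Some restriction on $f$ is necessary: for $f(S)=c+v(S)$, the value has no constant-factor approximation. These lower bounds are in the value oracle model.

Instead of searching for dissatisfied coalitions, we work in the dual of $[f\text{-LC}]$ and collect affine upper bounds on dissatisfaction. These bounds need to be accurate only on average over a balanced family, and at such a family the errors caused by negative values cancel.

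Several ingredients are borrowed. The validity of the bounds is the hybrid argument of Buchbinder et al. (2015), and the bounds extend inequalities of Nemhauser et al. (1978). Replacing a submodular objective by approximate linear upper bounds is the idea of upper linearization (Pedramfar and Aggarwal 2024; Aggarwal and Du 2026). Our use of the ellipsoid method to collect a certificate is in the spirit of Papadimitriou and Roughgarden (2008).

**Organization of this work.** Section 2 constructs the affine bounds. Section 3 proves the lower bounds and a general approximation theorem. Section 4 applies that theorem to matroidal and type-dependent penalties, and Section 5 to weight-dependent penalties. The ellipsoid argument is in Appendix A.

## 2 A class of affine bounds on dissatisfaction

We measure allocations from the equal division. Let

$$g(S)=\frac{|S|}{n}v(N)-v(S).$$

Then $g$ is submodular and $g(\emptyset)=g(N)=0$. With $x_i=v(N)/n+u_i$, the constraints of $[f\text{-LC}]$ become

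$$u(N)=0,\qquad g(S)+u(S)\le zf(S)\quad\text{for all admissible }S.\tag{2.1}$$

Write $g(i\mid T)=g(T\cup\{i\})-g(T)$ for $i\notin T$. For an ordering $\pi$ of $N$, let $\pi_{<i}$ and $\pi_{>i}$ be the sets of agents before and after $i$. The *marginal vector* $m^\pi$ has entries $m_i^\pi=g(i\mid\pi_{<i})$. Since $m_i^\pi\le g(i\mid S\cap\pi_{<i})$, summing over $i\in S$ gives

$$m^\pi(S)\le g(S)\quad\text{for all }S\subseteq N,\qquad m^\pi(N)=0.\tag{2.2}$$

Let $\mathbf 1_S$ be the incidence vector of $S$. Weights $\mu_S\ge0$ on the sets of finite penalty are *balanced* if $\sum_S\mu_S\mathbf 1_S$ is a multiple of $\mathbf 1_N$.

**Lemma 2.1.** *All balanced weights satisfy*

$$0\le\sum_S\mu_Sg(S)\le z_f^*\sum_S\mu_Sf(S).$$

*Moreover, there are balanced weights on the admissible coalitions with $\sum_S\mu_Sf(S)=1$. In particular, $z_f^*\ge0$.*

*Proof.* For the first inequality, sum (2.2) with weights $\mu$. For the second, sum (2.1) at an optimal solution; the inequality in (2.1) also holds for $\emptyset$ and $N$. In both sums the linear terms vanish by balancedness. The remaining assertion says that the dual of $[f\text{-LC}]$ is feasible, which holds because $z_f^*$ is finite. $\square$

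For an ordering $\pi$ and a set $R\subseteq N$, define

$$a_i=g(i\mid R\cap\pi_{<i}),\qquad b_i=g\big(i\mid (R\cap\pi_{<i})\cup\pi_{>i}\big),$$

and the affine function

$$\ell_{\pi,R}(y)=g(R)+\sum_{i\notin R}a_iy_i-\sum_{i\in R}b_i(1-y_i).\tag{2.3}$$

Computing it takes $O(n)$ evaluations of $v$.

**Lemma 2.2.** *For all $\pi$, $R$ and $S$, we have $g(S)\le\ell_{\pi,R}(\mathbf 1_S)$.*

*Proof.* Transform $S$ into $R$ one agent at a time, in the order $\pi$. When agent $i$ is reached, the members of the current set other than $i$ form a set $T$ with

$$R\cap\pi_{<i}\subseteq T\subseteq(R\cap\pi_{<i})\cup\pi_{>i}.$$

Hence $b_i\le g(i\mid T)\le a_i$. Removing $i\in S\setminus R$ changes the value by at least $-a_i$, and adding $i\in R\setminus S$ changes it by at least $b_i$. Therefore $g(R)\ge g(S)-a(S\setminus R)+b(R\setminus S)$. $\square$

For $y\in[0,1]^N$, let $R(y)$ contain each agent $i$ independently with probability $y_i$. The *multilinear extension* of $g$ is $G(y)=\mathbb E\,g(R(y))$. A *bound drawn at $y$* is the function $\ell_{\pi,R(y)}$, where $\pi$ is uniformly random and independent of $R(y)$.

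**Theorem 2.3.** *Suppose $\lambda_k\ge0$ and $y^k\in[0,1]^N$ for $k=1,\dots,m$, and $\sum_k\lambda_ky^k$ is a multiple of $\mathbf 1_N$.*

*(a) Any functions $\ell_1,\dots,\ell_m$ of the form (2.3) satisfy $\sum_k\lambda_k\ell_k(y^k)\ge0$.*

*(b) If each $\ell_k$ is drawn at $y^k$, then $\mathbb E\sum_k\lambda_k\ell_k(y^k)\le2\sum_k\lambda_kG(y^k)$.*

*Proof.* (a) Fix an ordering $\pi$. By (2.2) and Lemma 2.2, $\ell_k(y)\ge m^\pi\cdot y$ at the vertices of the unit cube, and so on the whole cube. Also, $\sum_k\lambda_k\,m^\pi\cdot y^k=0$.

(b) Consider a bound $\ell$ drawn at a point $y$, and let $\bar a_i=\mathbb E a_i$ and $\bar b_i=\mathbb E b_i$. The pair $(a_i,b_i)$ is independent of the event $i\in R$. Since $g(R)=\sum_{i\in R}a_i$, we have $G(y)=\sum_iy_i\bar a_i$. Thus

$$\mathbb E\,\ell(y)=G(y)+\sum_iy_i(1-y_i)(\bar a_i-\bar b_i)=2G(y)-y\cdot\psi^y,\tag{2.4}$$

where $\psi^y_i=y_i\bar a_i+(1-y_i)\bar b_i$.

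We first interpret $\psi^y$. List the members of $R$ in the order $\pi$, followed by the nonmembers in the reverse of the order $\pi$. In this new ordering, the marginal value of $i$ is $a_i$ if $i\in R$, and $b_i$ otherwise. So $\psi^y$ is its expected marginal vector. To generate the new ordering, take independent uniform variables $U_i,W_i\in(0,1)$ and sort the agents by

$$T_i^y=\begin{cases}U_i&\text{if }W_i<y_i,\\2-U_i&\text{otherwise.}\end{cases}$$

Ties have probability zero. For a constant vector $t\mathbf 1_N$, these times are independent and identically distributed, so the ordering is uniform. Hence $\psi^{t\mathbf 1_N}$ is the same vector $\phi$ for every $t$, namely the Shapley (1953) value of $g$. Note that $\phi(N)=0$.

Now fix $t\in(0,1)$, and let $Y_t=\{i:y_i>t\}$. Change the times from $T^{t\mathbf 1_N}$ to $T^y$, one agent at a time. Members of $Y_t$ can only move earlier, and nonmembers can only move later. Break each move into transpositions of adjacent agents. In none of these does a nonmember overtake a member.

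A transposition changes only the marginal values of the two agents involved, and preserves their sum. By submodularity, it does not decrease the marginal value of the agent moving earlier. So the total marginal value of $Y_t$ never decreases. Taking expectations gives $\psi^y(Y_t)\ge\phi(Y_t)$. Since $y=\int_0^1\mathbf 1_{Y_t}\,dt$, it follows that $y\cdot\psi^y\ge y\cdot\phi$. Consequently,

$$\sum_k\lambda_k\,y^k\cdot\psi^{y^k}\ \ge\ \phi\cdot\sum_k\lambda_ky^k=0.$$

Together with (2.4), this proves (b). $\square$

## 3 Complexity and approximation

From now on, $v$ is integer-valued and given by a value oracle. Note that $0\le v(S)\le v(N)$ for all $S$. Algorithms may toss coins with rational biases. With only fair coins, our running times hold in expectation.

### 3.1 Query complexity

An algorithm *approximates the value within $\rho$* if it returns a number in $[z_f^*,\rho z_f^*]$.

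**Theorem 3.1.** *Fix $\epsilon\in(0,1)$ and $\rho\ge1$. A randomized algorithm that performs any one of the following tasks with probability at least $2/3$ on all supermodular cost cooperative games needs $2^{\Omega(n)}$ queries, for infinitely many $n$:*

*(a) approximating the value within $2-\epsilon$ for $f\equiv1$;*

*(b) finding an allocation in the $(2-\epsilon)$-approximate $f$-least core for type-dependent penalties with $\lceil8/\epsilon\rceil^2$ types;*

*(c) approximating the value within $\rho$ for $f(S)=c+v(S)$, where $c>0$ is part of the input.*

The building block is the hidden bisection of Feige et al. (2011). Part (a) is a direct translation of their lower bound.

*Proof.* Let $q\ge2$ be an integer, let $\alpha=1/(2q)$, and let $M$ be a multiple of $2q$. Put $\Lambda=M^2/4$ and $d(t)=\max\{0,|t|-\alpha M\}^2$. For a set $A$ of $M$ agents and a half $C\subset A$, define on subsets of $A$

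$$v_0(S)=|S|^2,\qquad v_C(S)=|S|^2-d\big(|S\cap C|-|S\setminus C|\big).$$

The second differences of $d$ lie in $[0,2]$. Each mixed second difference of $v_C$ is 2 plus or minus one of these, so $v_C$ is supermodular. It is nonnegative because $d(t)\le t^2$. Moreover,

$$v_C(A)=M^2,\qquad v_C(C)=v_C(A\setminus C)=(\alpha-\alpha^2)M^2\le4\alpha\Lambda.$$

For a fixed $S$ and a uniformly random $C$, Hoeffding's (1963) inequality for sampling without replacement gives

$$\Pr[v_C(S)\ne v_0(S)]\le2e^{-\alpha^2M/2}.\tag{3.1}$$

Fix an algorithm's random bits and apply (3.1) to the queries it makes on $v_0$. If it makes at most $K$ queries, its runs on $v_0$ and $v_C$ differ with probability at most $2Ke^{-\alpha^2M/2}$. Distinguishing the two games with constant advantage therefore takes $2^{\Omega(M)}$ queries.

(a) Take $N=A$ and $q=\lceil8/\epsilon\rceil$. For $v_0$, equal division shows that $z_f^*\le\Lambda$. For $v_C$, one of $C$ and $A\setminus C$ pays at least $2\Lambda$ under any allocation. Hence $z_f^*\ge(2-4\alpha)\Lambda>(2-\epsilon)\Lambda$.

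(b) Keep this $q$, and take $q^2$ types $N_j$ with $M$ agents each. Let $f(S)=1$ if $S$ is half of a single type, and let all other coalitions be inadmissible. The *plain game* has cost $\sum_j|S\cap N_j|^2$. For the *planted game*, choose a uniformly random set $J$ of $q$ types. For each $j\in J$, replace the $j$th term by $v_{C_j}(S\cap N_j)$, where $C_j$ is a random half of $N_j$.

For an allocation $x$ with $x(N)=q^2M^2$, write $x(N_j)=M^2+2t_j\Lambda$. Then $\sum_jt_j=0$. Divide equally within types, with $t_j=1/q-1$ for $j\in J$ and $t_j=1/q$ otherwise. A half of $N_j$ then pays $(2+t_j)\Lambda$, so the planted game has $z_f^*\le(1+1/q)\Lambda$.

Now suppose $x$ is in the $(2-\epsilon)$-approximate $f$-least core of the planted game. Every admissible coalition then has dissatisfaction at most $(2-3\epsilon/4)\Lambda$. Of two complementary halves of $N_j$, one pays at least $(2+t_j)\Lambda$. Every half costs at most $\Lambda$, while for $j\in J$, both $C_j$ and $N_j\setminus C_j$ cost at most $\epsilon\Lambda/4$. Therefore

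$$t_j\le1\ \text{ for all }j,\qquad t_j\le-\epsilon/2\ \text{ for all }j\in J.\tag{3.2}$$

Among numbers that are at most 1 and sum to zero, the fraction that are at most $-\epsilon/2$ is at most $(1+\epsilon/2)^{-1}$. The algorithm's output on the plain game is independent of $J$. So it satisfies $\sum_jt_j=0$ and (3.2) with probability at most $(1+\epsilon/2)^{-q}\le1/5$. By (3.1), the algorithm succeeds on the planted game with probability at most $1/5+2qKe^{-\alpha^2M/2}$.

(c) Take $N=A$ and $c=\alpha M^2$. For $v_0$, equal division gives a coalition of size $s$ dissatisfaction at most $Ms\le(c+s^2)/(2\sqrt\alpha)$. So $z_f^*\le1/(2\sqrt\alpha)$. For $v_C$, under any allocation one of $C$ and $A\setminus C$ has dissatisfaction at least $(2-4\alpha)\Lambda\ge\Lambda$, and its penalty is at most $8\alpha\Lambda$. So $z_f^*\ge1/(8\alpha)$. The ratio of these bounds exceeds $\rho$ when $q$ is a large enough constant. $\square$

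### 3.2 Obstacles to the earlier methods

Schulz and Uhan's first method fixes an allocation with $x(N)=v(N)$ and $x(S)\ge v(S)$ for all $S$. For size-dependent penalties, every such allocation can be poor.

**Example 3.2.** Let $v(S)=1$ if $\{1,2\}\subseteq S$, and $v(S)=0$ otherwise. Let $f(S)=\sqrt{|S|}$. Each of these allocations charges agent 1 or agent 2 at least $1/2$, and so requires $z\ge1/2$. Equal division shows that $z_f^*\le1/\sqrt n$.

Their second method needs an approximation algorithm for maximum dissatisfaction. Subtracting a linear function is known to destroy the approximability of submodular maximization (Feige et al. 2013), and that is what happens here.

**Theorem 3.3.** *Suppose $f$ equals 1 on coalitions up to a given size, and $\infty$ on larger ones. Given $x$ with $x(N)=v(N)$, no algorithm with polynomially many queries approximates the maximum dissatisfaction of an admissible coalition within a constant factor with probability at least $2/3$.*

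*Proof.* Add to $A$ a set of $M^2$ agents who have no effect on $v_0$ or $v_C$, and let the size limit be $M$. Set $x_i=4\alpha M$ on $A$, and $x_i=1-4\alpha$ elsewhere. Then $x(N)=M^2$.

For $v_0$, the maximum dissatisfaction is at most $\max_s(4\alpha Ms-s^2)+M\le4\alpha^2M^2+M$. For $v_C$, we have $e(x,C)\ge\alpha M^2$. For large $M$, the ratio is at least $1/(5\alpha)$, where $\alpha$ is an arbitrarily small constant. Now apply (3.1) as before. $\square$

### 3.3 Approximation through balanced families

Our algorithm sees the penalty through a collection of polytopes.

**Definition 3.4.** A *$\kappa$-relaxation* of $f$ consists of nonempty polytopes $P_1,\dots,P_m\subseteq[0,1]^N$ and rational affine functions $f_1,\dots,f_m$, with $f_k>0$ on $P_k$, such that the following hold.

(R1) For every admissible $S$, there is a $k$ with $\mathbf 1_S\in P_k$ and $f_k(\mathbf 1_S)\le f(S)$.

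(R2) For every $k$, every $y\in P_k$ and every submodular $g$ with $g(\emptyset)=0$, there are weights $\mu_S\ge0$ on the sets of finite penalty with
$$\sum_S\mu_S\mathbf 1_S=y,\qquad\sum_S\mu_Sg(S)\ge G(y),\qquad\sum_S\mu_Sf(S)\le\kappa f_k(y).$$

(R3) Each $P_k$ is defined by rational inequalities, among which a violated one can be found in polynomial time.

The *size* of the relaxation is $m$ plus a known bound on the encoding length of each defining inequality and each $f_k$.

The weights in (R2) are needed only in the analysis. Our main result is the following.

**Theorem 3.5.** *Suppose $(N,v)$ is a supermodular cost cooperative game, $z_f^*$ is finite, and a $\kappa$-relaxation of $f$ is given. For $\epsilon,\delta\in(0,1)$, there is a randomized algorithm that always returns a feasible solution $(x,z)$ of $[f\text{-LC}]$, and with probability at least $1-\delta$ achieves*

$$z\le(2+\epsilon)\kappa\,z_f^*.$$

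*Its running time is polynomial in $n$, $\log(2+v(N))$, the size of the relaxation, $1/\epsilon$ and $\log(1/\delta)$.*

The proof uses a cutting plane lemma. A polyhedron is *well-described* if we know its ambient dimension and a bound on the encoding length of each inequality in some description of it.

**Lemma 3.6.** *Let $Q$ be a nonempty well-described polytope with a polynomial-time separation algorithm, and let $1/\eta$ be a positive integer. Suppose a procedure, given a rational $\omega\in Q$, returns a linear function $L_\omega$ that is nonnegative on $Q$ and has encoding length at most a known bound $\beta$. Then we can find a nonempty list $\mathcal L$ of returned functions such that*

$$\max_{\omega\in Q}\min_{L\in\mathcal L}L(\omega)\le(1+\eta)\max\{L_\omega(\omega):\text{the procedure was called at }\omega\}.$$

*The number of calls and the remaining running time are bounded by a fixed polynomial in the parameters of $Q$, $\beta$ and $1/\eta$.*

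*Proof.* See Appendix A. $\square$

*Proof of Theorem 3.5.* Let $Q$ be the set of vectors $\omega=(\lambda_k,\xi^k)_{k=1}^m$ such that $\lambda_k\ge0$, $\xi^k=\lambda_ky^k$ for some $y^k\in P_k$, and

$$\sum_k\xi^k\text{ is a multiple of }\mathbf 1_N,\qquad\sum_k\lambda_kf_k(y^k)=1.$$

For any affine $\ell$, the expression $\lambda_k\ell(y^k)$ is linear in $(\lambda_k,\xi^k)$. The condition $\xi^k\in\lambda_kP_k$ is expressed by homogenizing the inequalities of $P_k$ and of the unit cube. So $Q$ is a well-described polyhedron, and by (R3) we can separate over it in polynomial time.

The set $Q$ is bounded because each $f_k$ has a positive minimum on $P_k$. It is also nonempty: take the weights from the second assertion of Lemma 2.1, assign each coalition to a polytope by (R1), and rescale.

*Step 1: drawing bounds.* Any functions $\ell_1,\dots,\ell_m$ of the form (2.3) define a linear function

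$$L(\omega)=\sum_k\lambda_k\ell_k(y^k).$$

It is nonnegative on $Q$ by Theorem 2.3(a). Its coefficients are multiples of $1/n$ of magnitude $O(nv(N))$.

Given $\omega\in Q$, draw $\ell_k$ at $y^k$ if $\lambda_k>0$, and choose any function of the form (2.3) otherwise. Let $\mu^k$ be the weights that (R2) provides for $y^k$. The weights $\mu=\sum_k\lambda_k\mu^k$ are balanced, and $\sum_S\mu_Sf(S)\le\kappa$. By Theorem 2.3(b) and Lemma 2.1,

$$\mathbb E\,L(\omega)\le2\sum_k\lambda_kG(y^k)\le2\sum_S\mu_Sg(S)\le2\kappa z_f^*.$$

Put $\eta=1/\lceil6/\epsilon\rceil$. Make $s$ independent draws of $L$, and let $L_\omega$ be the one with the smallest value at $\omega$. Since $L(\omega)\ge0$, Markov's inequality shows that

$$L_\omega(\omega)\le2(1+\eta)\kappa z_f^*\tag{3.3}$$

fails with probability at most $(1+\eta)^{-s}$. If $z_f^*=0$, it holds with probability one.

*Step 2: collecting bounds.* Apply Lemma 3.6 with this procedure. Let $K$ be its bound on the number of calls, which does not depend on $s$, and set $s=\lceil(2/\eta)\ln(K/\delta)\rceil$. Each call uses fresh randomness. So with probability at least $1-\delta$, (3.3) holds in all calls.

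Let $L^1,\dots,L^T$ be the resulting list, with $L^t$ built from $\ell_1^t,\dots,\ell_m^t$. Define

$$\bar z=\max_{\omega\in Q}\min_tL^t(\omega).$$

Then $\bar z\ge0$ always. With probability at least $1-\delta$,

$$\bar z\le2(1+\eta)^2\kappa z_f^*\le(2+\epsilon)\kappa z_f^*.$$

*Step 3: recovering an allocation.* Solve the following linear program in the variables $z$, $u$ and $\sigma$:

$$
\begin{aligned}
\text{minimize}\quad&z\\
\text{subject to}\quad&\sum_t\sigma_t\ell_k^t(y)+u\cdot y\le zf_k(y)&&\text{for all }k\text{ and all vertices }y\text{ of }P_k,\\
&u(N)=0,\quad\sum_t\sigma_t=1,\quad\sigma\ge0.
\end{aligned}
$$

Separating these constraints amounts to linear optimization over each $P_k$. So the program can be solved in polynomial time, by the equivalence of separation and optimization for well-described polyhedra (Grötschel et al. 1988, Theorem 6.4.9).

Its dual has multipliers $\nu_{k,y}\ge0$ such that $\sum\nu_{k,y}f_k(y)=1$ and $\sum\nu_{k,y}\,y$ is a multiple of $\mathbf 1_N$. The dual maximizes $\min_t\sum\nu_{k,y}\ell_k^t(y)$. The substitution $\lambda_k=\sum_y\nu_{k,y}$, $\xi^k=\sum_y\nu_{k,y}\,y$ maps these multipliers onto $Q$. Hence the optimal value is $\bar z$.

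Let $(\bar z,u,\sigma)$ be optimal. The constraints at the vertices of $P_k$ extend to all of $P_k$. For an admissible $S$, choose $k$ by (R1). Lemma 2.2 and $\bar z\ge0$ give

$$g(S)+u(S)\le\sum_t\sigma_t\ell_k^t(\mathbf 1_S)+u(S)\le\bar zf_k(\mathbf 1_S)\le\bar zf(S).$$

So (2.1) holds, whatever the outcome of the random draws. We return $x_i=v(N)/n+u_i$ and $z=\bar z$. $\square$

The algorithm never estimates an expectation, so it incurs no additive error. This is why the guarantee holds even when $z_f^*$ is tiny compared with $v(N)$, or when the penalties span an exponential range.

In the next two sections we verify (R2) by rounding. We use the observation behind pipage rounding (Ageev and Sviridenko 2004; Calinescu et al. 2011). The function $G$ is affine in each coordinate, and its mixed second derivatives are nonpositive. It is therefore convex along any direction that raises one coordinate and lowers one other. By Jensen's inequality, a random step of mean zero in such a direction does not decrease $\mathbb E\,G$.

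## 4 A special case from matroid optimization

Let $\mathcal M_1,\dots,\mathcal M_m$ be matroids on $N$, given by independence oracles. For each $k$, let $f_k$ be a rational affine function that is positive on the incidence vectors of the bases of $\mathcal M_k$. The associated *matroidal penalty* is

$$f(S)=\min\{f_k(\mathbf 1_S):S\text{ is a base of }\mathcal M_k\}\qquad(S\ne\emptyset,N),$$

where an empty minimum is $\infty$.

**Lemma 4.1.** *The base polytopes $P_k$ of the matroids $\mathcal M_k$, with the functions $f_k$, form a 1-relaxation of $f$.*

*Proof.* Condition (R1) is immediate. Condition (R3) holds because rank inequalities can be separated by submodular function minimization.

For (R2), we use swap rounding (Chekuri et al. 2010). Write $y\in P_k$ as a convex combination of bases. Take two distinct bases $B,B'$ in it, with positive coefficients $\beta,\beta'$. By symmetric exchange, there are $i\in B\setminus B'$ and $j\in B'\setminus B$ such that $B-i+j$ and $B'-j+i$ are both bases. With probability $\beta'/(\beta+\beta')$, replace $B$ by $B-i+j$. Otherwise, replace $B'$ by $B'-j+i$. Continue until the two coincide, merge them, and repeat until a single base $B^*$ is left.

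Each step has mean zero and is parallel to $\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$. Hence $\mathbb E\,\mathbf 1_{B^*}=y$ and $\mathbb E\,g(B^*)\ge G(y)$. Also, $\mathbb E f(B^*)\le\mathbb E f_k(\mathbf 1_{B^*})=f_k(y)$. Take $\mu_S=\Pr[B^*=S]$. $\square$

**Theorem 4.2.** *Suppose $(N,v)$ is a supermodular cost cooperative game, $z_f^*$ is finite, and $f$ is either*

*(a) a matroidal penalty, or*

*(b) a type-dependent penalty with a fixed number of types, such as an arbitrary function of $|S|$.*

*Then a randomized algorithm finds a feasible solution $(x,z)$ of $[f\text{-LC}]$ such that, with probability at least $1-\delta$, $z\le(2+\epsilon)z_f^*$ and $x$ is in the $(2+\epsilon)$-approximate $f$-least core. Its running time is polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* Part (a) follows from Theorem 3.5 and Lemma 4.1. For (b), the sets with exactly $s_j$ members in each type $N_j$ are the bases of a partition matroid, and $f$ is constant on them. With $r$ types, at most $(n+1)^r$ such matroids are needed. $\square$

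By Theorem 3.1(a) and (b), the constant 2 in this theorem cannot be lowered for either $z$ or $x$.

Part (a) also covers restricted cooperation. For instance, suppose that only the independent sets of a given matroid can defect, with a penalty that is any function of their size. The truncations of the matroid then give the required list.

## 5 A special case with weighted agents

Now let the agents have positive integer weights $w_1\ge\dots\ge w_n$, encoded in binary. A *weight-dependent penalty* has the form $f(S)=p(w(S))$ for $S\ne\emptyset,N$, where $p:\{1,\dots,w(N)\}\to\mathbb Q_{>0}\cup\{\infty\}$ is nondecreasing. The function $p$ is given by an oracle, and a bound on the encoding length of its finite values is part of the input. Since $z_f^*$ is finite, some coalition is admissible, so $p(1)<\infty$.

The difficulty is that $p$ may jump, so rounding cannot be allowed to exceed a weight threshold even slightly. We enumerate the heaviest members of a coalition, as is customary for knapsack problems (Sahni 1975). We then make room by removing one of them at random, and restore their lost weight in $\mu$ with a separate coalition.

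**Lemma 5.1.** *For every integer $h\ge1$, a weight-dependent penalty has a $(1+1/h)^2$-relaxation that can be constructed in time $n^{O(h)}$ times a polynomial in the input size.*

*Proof.* Let $\theta=1+1/h$. Define $c_j=\theta^jp(1)$ for $j=0,1,\dots$, stopping once $c_j$ is at least the largest finite value of $p$. Let $B_j$ be the largest argument with $p(B_j)\le c_j$. These quantities can be found by binary search.

For each $j$, and each set $H$ with $1\le|H|\le h$ and $w(H)\le B_j$, we create a polytope with the constant function $c_j/\theta$. If $|H|<h$, the polytope is $\{\mathbf 1_H\}$. If $|H|=h$, it is

$$\big\{y\in[0,1]^N:\ w\cdot y\le B_j,\ \ y_i=1\text{ for }i\in H,\ \ y_i=0\text{ for }i\notin H\text{ with }i<\max H\big\}.$$

Condition (R3) is clear. For (R1), given an admissible $S$, take the least $j$ with $f(S)\le c_j$, and let $H$ consist of the first $\min\{h,|S|\}$ members of $S$. Then $w(S)\le B_j$ and $c_j/\theta\le f(S)$.

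For (R2) with $|H|<h$, take $\mu_H=1$. So suppose $|H|=h$, and let $y$ lie in the polytope. While two coordinates $i,i'$ are fractional, move along the line with direction $\mathbf 1_{\{i\}}/w_i-\mathbf 1_{\{i'\}}/w_{i'}$ until one of them becomes integral. Choose between the two endpoints at random so that the step has mean zero. These steps preserve $w\cdot y$. If one fractional coordinate remains, round it up with probability equal to its value, and down otherwise.

The resulting set $T$ satisfies

$$H\subseteq T,\qquad\mathbb E\,\mathbf 1_T=y,\qquad\mathbb E\,g(T)\ge G(y),\qquad w(T)\le B_j+\min_{i\in H}w_i.$$

The last bound holds because all fractional coordinates have index greater than $\max H$.

Let $I$ be a uniformly random member of $H$, independent of $T$. Let $\mu$ be the distribution of $T\setminus\{I\}$, plus an additional weight $1/h$ on $H$. Then

$$\sum_S\mu_S\mathbf 1_S=y-\tfrac1h\mathbf 1_H+\tfrac1h\mathbf 1_H=y.$$

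Every set $S$ in the support has $w(S)\le B_j$, so

$$\sum_S\mu_Sf(S)\le\theta c_j=\theta^2(c_j/\theta).$$

Finally, submodularity gives

$$\sum_{i\in H}g(i\mid T\setminus\{i\})\le\sum_{i\in H}g\big(i\mid H\cap\{1,\dots,i-1\}\big)=g(H).$$

Hence $\sum_S\mu_Sg(S)=\mathbb E\,g(T\setminus\{I\})+g(H)/h\ge\mathbb E\,g(T)\ge G(y)$. $\square$

**Theorem 5.2.** *Suppose $(N,v)$ is a supermodular cost cooperative game, $f$ is a weight-dependent penalty, and $z_f^*$ is finite. For every fixed $\epsilon\in(0,1)$, the guarantees on $(x,z)$ in Theorem 4.2 can be achieved in time polynomial in the input size and $\log(1/\delta)$.*

*Proof.* Use Lemma 5.1 with $h=\lceil15/\epsilon\rceil$, and Theorem 3.5 with $\epsilon/2$ in place of $\epsilon$. The resulting factor is at most $(2+\epsilon/2)(1+3/h)\le2+\epsilon$. $\square$

## 6 Conclusion

For supermodular costs, the factor 2 that is best possible under a uniform penalty can be attained, up to $\epsilon$, under all type-dependent, matroidal and weight-dependent penalties as defined above. With sufficiently many types, it is also the threshold for finding an allocation alone.

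We do not know whether the algorithm can be derandomized, or whether its running time for weight-dependent penalties can be made polynomial in $1/\epsilon$. Our lower bound for allocations uses many types, and does not apply to penalties that depend only on size. It would also be useful to find good relaxations for other restrictions on defection, such as connectivity in a communication network.

## A Supplement: proof of Lemma 3.6

We use two results of Grötschel et al. (1988).

- *Lemma 6.2.4.* If a polytope in $\mathbb R^D$ is defined by inequalities of encoding length at most $\varphi$, then its vertices have encoding length at most $4D^2\varphi$.
- *Theorem 6.4.1.* Given a separation oracle for a well-described polyhedron, a deterministic oracle-polynomial algorithm finds a point in it or correctly reports that it is empty.

For a nonempty list $\mathcal L$ of functions that the procedure could return, let

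$$V(\mathcal L)=\max_{\omega\in Q}\min_{L\in\mathcal L}L(\omega).$$

This is the last coordinate of a vertex of the polytope

$$\{(\omega,\tau):\ \omega\in Q,\ \ 0\le\tau\le L(\omega)\text{ for all }L\in\mathcal L\}.$$

By the first result, we can compute a polynomially bounded integer $b$, independent of $\mathcal L$, such that

$$V(\mathcal L)=0\qquad\text{or}\qquad2^{-b}\le V(\mathcal L)<2^b.\tag{A.1}$$

Applied to lists of length one, this also shows that $L_\omega(\omega)<2^b$ for every call.

For a rational $\gamma>0$, we define the *test at $\gamma$*. Run the algorithm from the second result, with an encoding bound that covers the inequalities of $Q$ and every possible inequality $L\ge\gamma$. Answer its queries $\omega$ as follows, giving the same answer to a repeated query.

1. If $\omega\notin Q$, return a hyperplane separating $\omega$ from $Q$.
2. If $\omega\in Q$, call the procedure. If $L_\omega(\omega)\ge\gamma$, *abort* the test. Otherwise, record $L_\omega$ and return the violated inequality $L_\omega\ge\gamma$.

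Every answer rejects the query point, so the answers are consistent with an oracle for the empty set. Thus, within polynomially many steps, the test is either aborted or reports emptiness.

Suppose it reports emptiness, and let $\mathcal L_\gamma$ be the recorded list. The same answers are also consistent with an oracle for

$$\{\omega\in Q:\ L(\omega)\ge\gamma\text{ for all }L\in\mathcal L_\gamma\},$$

and this polytope satisfies the encoding bound. Since the algorithm is correct, the polytope is empty. As $Q\ne\emptyset$, the list $\mathcal L_\gamma$ is nonempty and $V(\mathcal L_\gamma)<\gamma$.

Let $\gamma_j=2^{-b}(1+\eta)^j$, and let $J=O(b/\eta)$ be the least index with $\gamma_J\ge2^b$. These numbers have polynomial encoding length. Run the tests at $\gamma_J,\gamma_{J-1},\dots,\gamma_0$, stopping if one is aborted. The test at $\gamma_J$ cannot be aborted.

If no test is aborted, then $V(\mathcal L_{\gamma_0})<2^{-b}$. By (A.1), $V(\mathcal L_{\gamma_0})=0$, and we return this list. Otherwise, suppose the test at $\gamma_j$ is aborted at the point $\omega$. Then

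$$V(\mathcal L_{\gamma_{j+1}})<(1+\eta)\gamma_j\le(1+\eta)L_\omega(\omega),$$

and we return $\mathcal L_{\gamma_{j+1}}$. $\square$
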